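\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cW}{\mathcal W}
\newcommand{\cC}{\mathcal C}
\newcommand{\cX}{\mathcal X}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}

\title{\textbf{The capacity of additive kernels under dependent inputs: a Weyl law and exact learning rates for quantile regression}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning rates for additive kernels are usually derived by adding up the capacities of the components. We determine when this sum is asymptotically exact, without assuming that the inputs have a joint density. For Sobolev kernels, the effective dimensions add up if and only if, for each pair of inputs, two independent observations are $h$-close in both with probability $o(h)$. When pairs of inputs lie on curves with positive probability, we prove a Weyl law with a smaller, nonlocal constant, computed from a weighted graph on the input values. On fractal supports a Weyl law can fail to exist. The same constant gives the exact limit of the rescaled excess risk of the additive support vector machine for quantile regression.
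\end{abstract}

\section{Introduction}

An additive model describes a function of $s$ inputs as a sum of $s$ functions of one input each, and such a function can be learned at the univariate rate \cite{Stone,HT}. Support vector machines (SVMs) with additive kernels were shown to be consistent in \cite{CH}. Christmann and Zhou \cite{CZ} gave learning rates for them, with quantile regression as the main application. They point out that the integral operator of an additive kernel does not in general split into univariate parts. They therefore treat the components one at a time, and bound the capacity of the additive space by adding up the capacities of the components. The dependence between the inputs disappears in this step.

This paper asks what is lost. \emph{How does the capacity of an additive kernel depend on the joint distribution of the inputs, and when is it the sum of the univariate capacities?} The order of magnitude is fixed by the marginals, so the question concerns the leading constant, which turns out to be also the leading constant of the excess risk. We find that dependence described by a joint density never changes this constant, however strong it is. Singular dependence, which occurs for instance when one input is computed from another, can change it by a factor as large as $s^{1-1/(2m)}$ for kernels of smoothness $m$.

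We use the framework of \cite{CZ}. Let $\cX=[0,1]^s$, and let $D_n=\{(x_i,y_i)\}_{i=1}^n$ consist of independent copies of a pair $(X,Y)$ with distribution $P$ on $\cX\times\R$. We write $P_\cX$, $P_j$ and $P_{ij}$ for the distributions of $X$, $X_j$ and $(X_i,X_j)$. For an integer $m\ge1$ put $\alpha=1/(2m)$ and
\begin{equation}\label{kernel}
k^{(m)}(u,v)=\frac1{2\pi}\int_\R\frac{e^{\mathrm i\omega(u-v)}}{1+\omega^{2m}}\,d\omega .
\end{equation}
The reproducing kernel Hilbert space (RKHS) of $k^{(m)}$ on $[0,1]$ is the Sobolev space $W^m[0,1]$. The squared norm of $f$ is the minimum of $\int_\R(\bar f^2+|\bar f^{(m)}|^2)$ over all extensions $\bar f$ of $f$. Unless stated otherwise we take $k_j=k^{(m)}$, with RKHS $H_j$, and
\[
k(x,x')=k_1(x_1,x_1')+\ldots+k_s(x_s,x_s'),\qquad H=H_1+\ldots+H_s .
\]
For $m=1$ this is the space of \cite[Example 2]{CZ}. Let $\mu_1\ge\mu_2\ge\ldots$ be the positive eigenvalues of the operator
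\[
L_kf(x)=\int_\cX k(x,x')f(x')\,dP_\cX(x'),\qquad f\in L_2(P_\cX).
\]
They are the squared semi-axes of the unit ball of $H$ in $L_2(P_\cX)$. We say that a \emph{Weyl law} holds with constant $\cW$ if
\begin{equation}\label{weyl}
\mu_\ell\sim\Bigl(\frac{\cW}{\pi\ell}\Bigr)^{2m}\qquad(\ell\to\infty).
\end{equation}
One uniform input gives $\cW=1$, and $s$ independent uniform inputs give $\cW=s$. So for uniform marginals $\cW$ is an effective number of components.

In the next two examples $s=2$ and both marginals are uniform. They are proved in Section \ref{SecExamples}. The first is a model with a trend and a seasonal effect, observed over $q$ periods.

\begin{example}\label{ExSeason}
Let $X_1$ be uniform and $X_2=qX_1\bmod1$ with $q\in\mathbb N$. Then
\[
\cW=1-\frac1q+\bigl(1+q^{-2m}\bigr)^{1/(2m)}.
\]
\end{example}

The second shows that $\cW$ is not determined by the local shape of $P_\cX$.

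\begin{example}\label{ExDelay}
Let $m=1$ and $0<\theta<1$. Let $X_1$ be uniform, and let $X_2$ equal $X_1$ or $X_1+\theta\bmod1$ according to an independent fair coin. Then
\[
\cW=\begin{cases}\dfrac{\sqrt2}{q}\cot\dfrac{\pi}{4q},&\text{if $\theta$ is rational with reduced denominator $q$},\\[2mm]
4\sqrt2/\pi,&\text{if $\theta$ is irrational}.\end{cases}
\]
Thus $\cW$ is discontinuous at every rational $\theta$.
\end{example}

Section \ref{SecMain} states the results on capacity and their consequence for quantile regression. Section \ref{SecComp} relates them to earlier work, and the proofs are in Section \ref{SecProofs}.

\section{Main results on capacity and learning rates}\label{SecMain}

\subsection{Effective dimension in the additive model}

Throughout, $g(x)=x/(1+x)$. Let $T_j$ be the integral operator on $L_2(P_\cX)$ with kernel $k_j(x_j,x_j')$. Its nonzero eigenvalues are those of the univariate operator $L_{k_j}$ on $L_2(P_j)$, and $L_k=T_1+\ldots+T_s$.

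\begin{definition}
For $\lambda>0$ let $S_j=g(T_j/\lambda)$. The \textbf{effective dimensions} of $k$ and $k_j$ are $\cN(\lambda)=\tr g(L_k/\lambda)$ and $\cN_j(\lambda)=\tr S_j$. The \textbf{deficit} and the \textbf{overlap} are
\[
\Delta(\lambda)=\sum_{j=1}^s\cN_j(\lambda)-\cN(\lambda),\qquad
\Omega(\lambda)=\sum_{i\ne j}\tr(S_iS_j).
\]
\end{definition}

Our first result is an inclusion--exclusion inequality together with a converse. It is not restricted to Sobolev kernels.

\begin{theorem}\label{ThmDeficit}
For arbitrary bounded Mercer kernels $k_1,\ldots,k_s$, every $P_\cX$ and every $\lambda>0$,
\begin{equation}\label{bonferroni}
0\le\Delta(\lambda)\le\Omega(\lambda)\le2s\int_\lambda^\infty\Delta(t)\,\frac{dt}{t}.
\end{equation}
\end{theorem}

\subsection{A criterion for additivity}

We return to the kernel (\ref{kernel}). Our standing assumption concerns only the univariate marginals.

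\begin{assumption}\label{A1}
Each $P_j$ has a density $p_j$ on $[0,1]$ with $0<\underline p\le p_j\le\bar p<\infty$.
\end{assumption}

The classical univariate Weyl law \cite{BS} then says that, as $\lambda\to0$,
\begin{equation}\label{univariate}
\cN_j(\lambda)\sim c_m\cW_j\lambda^{-\alpha},\qquad
\cW_j=\int_0^1p_j(u)^\alpha du,\qquad
c_m=\frac1{2\pi}\int_\R\frac{d\xi}{1+\xi^{2m}}=\frac{\alpha}{\sin\pi\alpha}.
\end{equation}
The \emph{correlation integral} of a finite measure $\nu$ on $\R^2$ is
\[
\cC_\nu(h)=(\nu\otimes\nu)\{(z,z'):|z-z'|_\infty\le h\},
\]
and we put $\cC(h)=\sum_{i<j}\cC_{P_{ij}}(h)$. For $s\ge2$ the order of $\cC(h)$ lies between $h^2$, as for independent inputs, and $h$, as for identical ones.

\begin{theorem}\label{ThmCriterion}
Under Assumption \ref{A1} the following hold.
\begin{enumerate}
\item[(a)] $\Omega(h^{2m})\asymp h^{-2}\cC(h)$ for $0<h\le1$, with constants depending only on $m,\underline p,\bar p$.
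\item[(b)] $\cN(\lambda)\sim\sum_j\cN_j(\lambda)$ as $\lambda\to0$ if and only if
\begin{equation}\label{ties}
\cC(h)=o(h)\qquad(h\to0).
\end{equation}
\item[(c)] For $1\le d<2$, $\Delta(h^{2m})=O(h^{d-2})$ if and only if $\cC(h)=O(h^d)$.
\end{enumerate}
\end{theorem}

Condition (\ref{ties}) says that two observations which nearly agree in one input are unlikely to agree as closely in another. It does not involve $m$. Part (c) says that the growth exponent of the deficit is determined by the smallest lower correlation dimension of a bivariate marginal.

\subsection{Eigenvalue asymptotics in the additive model}

By a \emph{curve} we mean the graph of a $C^1$ diffeomorphism of $\R$. Choosing a countable union of curves of maximal mass gives a unique decomposition
\[
P_{ij}=P_{ij}^{\rm c}+P_{ij}^{\rm d},
\]
where $P^{\rm c}_{ij}$ is carried by countably many curves and $P^{\rm d}_{ij}$ vanishes on every curve. Note that $P_{ii}=P_{ii}^{\rm c}$. We allow an arbitrary curve part and impose (\ref{ties}) only on the rest.

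\begin{assumption}\label{A2}
$\cC_{P_{ij}^{\rm d}}(h)=o(h)$ as $h\to0$, for all $i\neq j$.
\end{assumption}

This excludes only certain fractals of dimension one. Below, length means one-dimensional Hausdorff measure.

\begin{prop}\label{PropGeometry}
Under Assumption \ref{A1}, Assumption \ref{A2} holds if no $P_{ij}$ charges a purely unrectifiable set of finite length. In particular, it holds if each $P_{ij}$ is the sum of an absolutely continuous measure and a measure carried by countably many rectifiable arcs.
\end{prop}

We now turn the curve parts into a graph. Write $P^{\rm c}_{ij}=\sum_{\gamma\in\Gamma_{ij}}\nu_\gamma$, where $\Gamma_{ij}$ is a countable family of diffeomorphisms and $\nu_\gamma$ is the image of a measure $w_\gamma(u)\,du$ under $u\mapsto(u,\gamma(u))$. We choose Borel weights such that the \emph{pieces} $\{(u,\gamma(u)):w_\gamma(u)>0\}$, $\gamma\in\Gamma_{ij}$, are disjoint subsets of $[0,1]^2$. We take $\Gamma_{ii}$ to consist of the identity, with weight $p_i$. We take $\Gamma_{ji}$ to consist of the inverses of the maps in $\Gamma_{ij}$, with $w_{\gamma^{-1}}(\gamma(u))=w_\gamma(u)/|\gamma'(u)|$.

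Let $V$ be the disjoint union of $s$ copies $V_1,\ldots,V_s$ of $[0,1]$, with Lebesgue measure. For $u\in V_i$ and $v\in V_j$, put $w(u,v)=w_\gamma(u)$ if $(u,v)$ lies in the piece of some $\gamma\in\Gamma_{ij}$, and $w(u,v)=0$ otherwise. On the pieces, $w(u,v)$ is a version of $p_i(u)\,P(X_j=v\mid X_i=u)$.

A \emph{walk} is a finite sequence $t_1,\ldots,t_{r+1}$ in $V$ with all $w(t_l,t_{l+1})>0$. Let $[t]$ be the countable set of points which can be reached from $t$. For a walk from $t_1=t$ to $t_{r+1}=u$, and for $v\in[t]$, put
\begin{equation}\label{deltaM}
\delta_t(u)=\prod_{l=1}^r\frac{w(t_l,t_{l+1})}{w(t_{l+1},t_l)},\qquad
M(u,v)=\sqrt{w(u,v)w(v,u)} .
\end{equation}
The number $\delta_t(u)$ is the factor by which the walk stretches lengths. By Lemma \ref{LemGraph} below, for almost every $t$ it does not depend on the walk, and $M$ is positive semidefinite on $[t]$.

\begin{definition}\label{DefW}
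Let $A_t(u,v)=\delta_t(u)^mM(u,v)\delta_t(v)^m$ for $u,v\in[t]$. For a finite set $F$ with $t\in F\subset[t]$, let $A_{t,F}$ be the principal submatrix indexed by $F$, and $A_{t,F}^\alpha$ its matrix power. Define
\begin{equation}\label{formula}
\cW=\int_Va(t)\,dt,\qquad a(t)=\inf_F A_{t,F}^{\alpha}(t,t).
\end{equation}
\end{definition}

We shall see that $A^\alpha_{t,F}(t,t)$ decreases as $F$ grows. Hence $a(t)=A_t^\alpha(t,t)$ whenever $A_t$ is bounded on $\ell_2([t])$, by strong convergence of the compressions. The definition also covers vertices of infinite degree and unbounded $A_t$. The following Weyl law is our main result.

\begin{theorem}\label{ThmWeyl}
Under Assumptions \ref{A1} and \ref{A2}, with $\cW$ given by (\ref{formula}),
\[
\mu_\ell\sim\Bigl(\frac{\cW}{\pi\ell}\Bigr)^{2m}\quad(\ell\to\infty),\qquad
\cN(\lambda)\sim c_m\cW\lambda^{-\alpha}\quad(\lambda\to0).
\]
Moreover,
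\begin{equation}\label{range}
\Bigl(\sum_{j=1}^s\cW_j^{2m}\Bigr)^{1/(2m)}\le\cW\le\sum_{j=1}^s\cW_j ,
\end{equation}
with equality on the right if and only if no $P_{ij}$ with $i\ne j$ charges a curve.
\end{theorem}

For uniform marginals the whole range $[s^{1/(2m)},s]$ in (\ref{range}) occurs.

\begin{example}\label{ExMixture}
With probability $\theta\in[0,1]$ let all $s$ inputs equal one uniform variable, and otherwise let them be independent and uniform. Then
\[
\cW=(1+(s-1)\theta)^{\alpha}+(s-1)(1-\theta)^{\alpha}.
\]
\end{example}

Assumption \ref{A2} cannot be dropped.

\begin{example}\label{ExDigits}
Let $X_1$ be uniform. Obtain $X_2$ by reversing the order of the binary digits of $X_1$ within each block of positions $\{2^r+1,\ldots,2^{r+1}\}$, $r\ge0$. Then $X_2$ is uniform, and (\ref{weyl}) holds for no constant $\cW$.
\end{example}

\subsection{Learning rates for quantile regression}

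Let $0<\tau<1$, let $L(y,t)=(y-t)(\tau-1\{y\le t\})$ be the pinball loss, and let $L^*(y,t)=L(y,t)-L(y,0)$. We write $\mathcal R_{L^*,P}$ and $\mathcal R_{L^*,\mathbb D_n}$ for the risk and the empirical risk. The estimator of \cite{CZ} is the unclipped SVM
\[
f_{L,\mathbb D_n,\lambda}=\arg\min_{f\in H}\bigl\{\mathcal R_{L^*,\mathbb D_n}(f)+\lambda\|f\|_H^2\bigr\}.
\]

\begin{assumption}\label{A3}
There are $f^*\in H$ and $\rho>0$ such that $\varepsilon=Y-f^*(X)$ satisfies $P(\varepsilon\le z\mid X=x)=\tau+\rho z+o(z)$ as $z\to0$, uniformly in $x$.
\end{assumption}

Then $f^*$ is the conditional $\tau$-quantile function. The assumption holds, for instance, if $\varepsilon$ is independent of $X$, has $\tau$-quantile $0$, and has a density which is continuous and positive at $0$. No moments are needed.

\begin{theorem}\label{ThmRisk}
Let Assumptions \ref{A1} and \ref{A3} hold, and let $\lambda=\beta n^{-2m/(2m+1)}$ with $\beta>0$. Put
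\[
\mathcal E_n=n^{\frac{2m}{2m+1}}\bigl\{\mathcal R_{L^*,P}(f_{L,\mathbb D_n,\lambda})-\mathcal R_{L^*,P}(f^*)\bigr\},\qquad
C_*=\frac{\tau(1-\tau)(1-\alpha)c_m}{2\rho}\Bigl(\frac{\rho}{2\beta}\Bigr)^{\alpha}.
\]
\begin{enumerate}
\item[(a)] If Assumption \ref{A2} holds, then $\mathcal E_n\to C_*\cW$ in probability.
\item[(b)] With no further assumption, $\mathcal E_n\to C_*\sum_j\cW_j$ in probability if and only if (\ref{ties}) holds.
\end{enumerate}
\end{theorem}

By the case $s=1$, $C_*\cW_j$ is the limit for an oracle which knows all components except the $j$-th and fits that one by a univariate SVM. So (\ref{ties}) is necessary and sufficient for the excess risk to be asymptotically the sum of the $s$ oracle excess risks.

\section{Comparison with known results}\label{SecComp}

The covering number bound of \cite[Thm.~2]{CZ} is the same for all input distributions. The inequality $\Delta\ge0$ is a case of Rotfel'd's trace inequality \cite{Rot}. Approximating the degrees of freedom of an additive fit by a sum over the components is common practice, and singular dependence is known in that literature as concurvity \cite{BHT,HT}. Theorems \ref{ThmDeficit} and \ref{ThmCriterion} give the error of the population version of this approximation. Table \ref{table} lists values of the exact constant for distributions with identical marginals.

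\begin{table}[ht]
\centering
\begin{tabular}{lr}
\hline\hline
distribution of $(X_1,X_2)$&$\cW$\\
\hline
any distribution with a density&$2$\\
Example \ref{ExMixture}, $\theta=1/2$&$1.932$\\
Example \ref{ExDelay}, $\theta$ irrational&$1.801$\\
Example \ref{ExDelay}, $\theta=1/3$&$1.759$\\
Example \ref{ExDelay}, $\theta=1/2$&$1.707$\\
Example \ref{ExSeason}, $q=2$&$1.618$\\
$X_2=X_1$&$1.414$\\
\hline\hline
\end{tabular}
\caption{\label{table}The constant $\cW$ for $s=2$, $m=1$ and uniform marginals.}
\end{table}

The closest statistical results are the oracle properties of additive estimators, proved in \cite{MLN,HKM} for the mean and in \cite{HL,LMP} for quantiles. Recent work treats asymptotic equivalence \cite{JMR} and minimax rates with growing $s$ \cite{FGL}. For random designs these results assume joint or bivariate densities subject to boundedness conditions. The oracle results recover individual components, which need not be identifiable in our setting. For the prediction risk of the SVM, Theorem \ref{ThmRisk} replaces the density assumption by a necessary and sufficient condition, and it gives the limit when curves make that condition fail. The exponent $2m/(2m+1)$ is not new; see \cite{SC} for clipped SVMs. Our linearization of the estimator uses Knight's identity \cite{Knight}, the convexity argument of \cite{Pollard}, and symmetrization and contraction. Kalogridis \cite{Kal} obtains rates for kernel M-estimators by a similar linearization.

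On the spectral side, additive covariance operators have been studied under product measures \cite{LZ}. Weyl laws for singular measures, such as those in \cite{RT}, concern kernels which are singular only at $x=x'$, and their constants are integrals of local quantities. An additive kernel is singular wherever $x_j=x_j'$ for some $j$. It therefore couples distant points of the support, which is the reason for the graph in Definition \ref{DefW}. The idea of a symbol acting on $\ell_2$ of an orbit comes from the theory of operators with shifts \cite{AL,SS}. We combine it with the moment method of \cite{KMS} and a perturbation argument in the style of \cite{BS}. Lemma \ref{LemEnergy} is a form of the known relation between correlation integrals and Fourier energy, cf.\ \cite{Str}. We have not found the criterion (\ref{ties}) or the formula (\ref{formula}) in the literature.

\begin{remark}
The limits in Theorems \ref{ThmWeyl} and \ref{ThmRisk} are taken for fixed $s$ and fixed $P$, and we claim no uniformity in $P$. Theorem \ref{ThmRisk} gives the risk of the SVM, not a minimax constant, and it requires the density $\rho$ at the quantile to be the same for all $x$.
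\end{remark}

\section{Proofs}\label{SecProofs}

We treat in turn the deficit, the graph, the Weyl law, the examples and the sample error. The letters $c,C$ denote positive constants which may change from line to line.

\subsection{Estimating the deficit}

\begin{proof}[Proof of Theorem \ref{ThmDeficit}]
On $L_2(P_\cX)^s$ consider the block operator $G=\lambda^{-1}(T_i^{1/2}T_j^{1/2})_{i,j}$ and its block diagonal part $D$. Both are of trace class, $G$ has the same nonzero eigenvalues as $L_k/\lambda$, and $0\le G\le sD$ by the Cauchy--Schwarz inequality. Put
\[
E=G-D,\qquad R=(I+D)^{-1},\qquad K=R^{1/2}ER^{1/2}.
\]
Then $I+K=R^{1/2}(I+G)R^{1/2}$, so
\begin{equation}\label{sandwich}
R\le I+K\le sI .
\end{equation}
The resolvent identity gives
\[
g(D)-g(G)=(I+G)^{-1}-R=-RER+RE(I+G)^{-1}ER .
\]
The diagonal blocks of $RER$ vanish. Taking traces, we get
\[
\Delta(\lambda)=\tr\bigl(R\,K^2(I+K)^{-1}\bigr).
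\]
The operator $K^2(I+K)^{-1}$ is positive. The two inequalities in (\ref{sandwich}) therefore give
\[
0\le s^{-1}\tr(RK^2)\le\Delta(\lambda)\le\tr K^2 .
\]
The blocks of $K$ are $S_i^{1/2}S_j^{1/2}$ for $i\ne j$ and $0$ for $i=j$. Hence $\tr K^2=\Omega(\lambda)$. The diagonal blocks of $R$ are $I-S_i$, and $-\lambda\,dS_i/d\lambda=S_i(I-S_i)$. Hence
\[
\tr(RK^2)=\sum_{i\ne j}\tr\bigl(S_i(I-S_i)S_j\bigr)=-\tfrac12\lambda\Omega'(\lambda).
\]
So $-\Omega'(\lambda)\le2s\Delta(\lambda)/\lambda$. Since $\Omega(\lambda)\to0$ as $\lambda\to\infty$, integration completes the proof.
\end{proof}

The argument applies to arbitrary positive trace class operators. In particular, $\tr g(\cdot)$ is subadditive on them. It is also monotone, by the min--max principle.

We call $\psi:\R\to\R$ a \emph{profile} if it is even and continuous, satisfies $|\psi(z)|\le Ce^{-c|z|}$, and has a positive Fourier transform $\phi(\xi)=\int\psi(z)e^{-\mathrm i\xi z}dz$. Then $\phi$ is bounded and integrable. We write $\psi_h=h^{-1}\psi(\cdot/h)$, whose transform is $\phi(h\,\cdot)$. For each $\epsilon>0$, the function $(\epsilon+\xi^{2m})^{-1}$ is the transform of a profile, since it is rational and has no real poles.

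\begin{lemma}\label{LemEnergy}
Let $\psi$ be a profile. For all finite measures $\nu$ on $\R^2$ and all $h>0$,
\[
I_h(\nu):=\iint\psi_h(u-u')\psi_h(v-v')\,d\nu(u,v)\,d\nu(u',v')\le Ch^{-2}\cC_\nu(h).
\]
If $\phi(\xi)=(1+\xi^{2m})^{-1}$, then also $I_h(\nu)\ge ch^{-2}\cC_\nu(h)$. The constants depend only on $\psi$.
\end{lemma}

\begin{proof}
For $z\in\mathbb Z^2$ let $\nu_z$ be the mass of the square $h(z+[0,1)^2)$. The Cauchy--Schwarz inequality gives $\sum_z\nu_z\nu_{z+y}\le\sum_z\nu_z^2$ for each $y\in\mathbb Z^2$. Therefore
\begin{equation}\label{grid}
\sum_z\nu_z^2\le\cC_\nu(h)\le9\sum_z\nu_z^2 ,
\end{equation}
and $h^2I_h(\nu)\le C\sum_{y,z}e^{-c|y|}\nu_z\nu_{z+y}\le C\sum_z\nu_z^2$. This is the upper bound.

For the lower bound write
\[
I_h(\nu)=\frac1{4\pi^2}\iint\phi(h\omega)\phi(h\omega')|\hat\nu(\omega,\omega')|^2\,d\omega\,d\omega' .
\]
Since $\phi(\xi)\ge ce^{-\xi^2}$, this is at least a constant times the same expression for a Gaussian profile. A Gaussian is positive and bounded below on $[-1,1]$, so that expression is at least $ch^{-2}\cC_\nu(h)$.
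\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmCriterion}]
Let $\lambda=h^{2m}\le1$ and $\phi(\xi)=(1+\xi^{2m})^{-1}$. Let $B_j$ be the integral operator on $L_2(P_\cX)$ with kernel $\psi_h(x_j-x_j')$. If $J:H_j\to L_2(P_\cX)$ is the inclusion, then $T_j=JJ^*$ and $S_j=J(J^*J+\lambda)^{-1}J^*$. Hence, with inner products in $L_2(P_\cX)$,
\begin{align*}
\langle S_jf,f\rangle&=\sup_{\varphi\in H_j}\bigl\{2\langle f,J\varphi\rangle-\|\varphi\|_{L_2(P_j)}^2-\lambda\|\varphi\|_{H_j}^2\bigr\},\\
\langle B_jf,f\rangle&=\sup_{\varphi\in H_j}\bigl\{2\langle f,J\varphi\rangle-\|\varphi\|_{(h)}^2\bigr\}.
\end{align*}
Here $\|\varphi\|^2_{(h)}$, the squared RKHS norm for $\psi_h$, is the minimum of $\int_\R(\bar\varphi^2+\lambda|\bar\varphi^{(m)}|^2)$ over extensions $\bar\varphi$.

There is an extension operator from $[0,1]$ to $\R$ which is bounded on both $L_2$ and $W^m$. So both subtracted quadratic forms are equivalent to $\int_0^1(\varphi^2+\lambda|\varphi^{(m)}|^2)$, uniformly in $\lambda\le1$. It follows that $cB_j\le S_j\le CB_j$, and thus
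\[
\tr(S_iS_j)\asymp\tr(B_iB_j)=I_h(P_{ij}).
\]
Lemma \ref{LemEnergy} now gives (a).

Let $b>0$. Since $\Delta(t)\le t^{-1}\tr L_k$, the integral in (\ref{bonferroni}) converges at infinity. Hence (\ref{bonferroni}) shows that, as $\lambda\to0$, $\Delta(\lambda)=O(\lambda^{-b})$ if and only if $\Omega(\lambda)=O(\lambda^{-b})$, and likewise with $o$ in place of $O$. Taking $b=(2-d)\alpha$ gives (c). Taking $b=\alpha$ and using (\ref{univariate}) gives (b).
\end{proof}

\subsection{The graph of the input distribution}

\begin{proof}[Proof of Proposition \ref{PropGeometry}]
Let $\nu=P_{ij}^{\rm d}$. By Assumption \ref{A1}, $\nu$ vanishes on every set with a Lebesgue null projection on one of the axes, and in particular on sets of length zero. On a $C^1$ arc, the points with a horizontal or vertical tangent form two such sets, by Sard's theorem. The remaining points are covered by countably many curves. So $\nu$ vanishes on all rectifiable sets. A set of finite length is the union of a rectifiable and a purely unrectifiable set \cite[Ch.~15]{Mattila}, so $\nu$ vanishes on all sets of finite length.

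For each $\eta>0$, the set of $z$ with $\limsup_{h\to0}\nu(B(z,h))/h>\eta$ has finite length \cite[Thm.~6.9]{Mattila}. Thus $\nu(B(z,h))/h\to0$ for $\nu$-almost every $z$. This ratio is at most $2\bar p$, and dominated convergence gives $\cC_\nu(h)=o(h)$.

For the last assertion, note that a purely unrectifiable set of finite length has area zero and meets each rectifiable arc in length zero.
\end{proof}

\begin{lemma}\label{LemGraph}
Under Assumption \ref{A1}, for almost every $t\in V$, the product $\delta_t(u)$ in (\ref{deltaM}) does not depend on the walk, and $M$ defines an operator on $\ell_2([t])$ with $0\le M\le s\bar p\,I$.
\end{lemma}

\begin{proof}
Call a composition $\sigma=\gamma_r\circ\ldots\circ\gamma_1$ with $\gamma_l\in\Gamma_{j_lj_{l+1}}$ a \emph{word} from $V_{j_1}$ to $V_{j_{r+1}}$. There are countably many words, and each is a $C^1$ diffeomorphism of $\R$. Hence a property which holds almost everywhere on $V$ holds, for almost every $t$, at all points of $[t]$.

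Each walk from $t$ follows a word $\sigma$, and the product in (\ref{deltaM}) equals $|\sigma'(t)|$. If two words agree at $t$ but have different derivatives there, then $t$ is an isolated point of their coincidence set. This happens for only countably many $t$, which proves the first claim.

Next, $\sum_vw(u,v)\le s\bar p$ for almost every $u$. Together with
\[
2M(u,v)|y_uy_v|\le w(u,v)y_u^2+w(v,u)y_v^2,
\]
this gives $\|M\|\le s\bar p$.

It remains to prove positivity. Fix a word $\sigma$ from $V_i$ to $V_j$, and let $\ell_\sigma$ be the image of Lebesgue measure under $u\mapsto(u,\sigma(u))$. The restriction of $P_{ij}$ to the graph of $\sigma$ has density $w(u,\sigma(u))$ with respect to $\ell_\sigma$. The rest of $P_{ij}$ is singular to $\ell_\sigma$. By the differentiation theorem \cite[Thm.~2.12]{Mattila}, for almost every $u$ this rest gives mass $o(h)$ to the ball of radius $h$ around $(u,\sigma(u))$. Using also Lebesgue points of the density, we obtain for almost every $u$
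\[
P\bigl(|X_i-u|\le h,\ |X_j-\sigma(u)|\le|\sigma'(u)|h\bigr)=2h\,w(u,\sigma(u))+o(h).
\]
For $u\in[t]\cap V_i$ put $\chi_u=(2h\delta_t(u))^{-1/2}\,1\{|X_i-u|\le h\delta_t(u)\}$. Any $u,v\in[t]$ satisfy $v=\sigma(u)$ for a word with $|\sigma'(u)|=\delta_t(v)/\delta_t(u)$. So for almost every $t$ and all $u,v\in[t]$,
\[
\lim_{h\to0}\E\chi_u\chi_v=w(u,v)\sqrt{\delta_t(u)/\delta_t(v)}=M(u,v).
\]
Thus every finite principal submatrix of $M$ is a limit of Gram matrices.
\end{proof}

\subsection{A trace formula for additive kernels of small width}

Fix a profile $\psi$ with transform $\phi$. Let $B_h$ be the integral operator on $L_2(P_\cX)$ with kernel $\sum_j\psi_h(x_j-x_j')$. For $\xi\in\R$ define an operator on $\ell_2([t])$ by
\[
B_{t,\xi}=\Phi^{1/2}M\Phi^{1/2},\qquad \Phi=\operatorname{diag}(\Phi_u)_{u\in[t]},\qquad\Phi_u=\phi\bigl(\xi/\delta_t(u)\bigr).
\]
The next result also applies to the additive Gaussian kernel of \cite[Example 1]{CZ} as its width tends to zero.

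\begin{prop}\label{PropTrace}
Under Assumptions \ref{A1} and \ref{A2},
\[
\lim_{h\to0}h\tr g(B_h)=\frac1{2\pi}\int_V\int_\R g(B_{t,\xi})(t,t)\,d\xi\,dt .
\]
\end{prop}

\begin{proof}
We prove that for every integer $r\ge1$,
\begin{equation}\label{moments}
\lim_{h\to0}h\tr B_h^r=\frac1{2\pi}\int_V\int_\R B_{t,\xi}^r(t,t)\,d\xi\,dt .
\end{equation}
For $r=1$ both sides equal $s\psi(0)$, even before taking the limit. By the Schur test and Lemma \ref{LemGraph}, all spectra involved lie in $[0,s\bar p\|\psi\|_1]$. For each $\eta>0$ there is a polynomial $g_\eta$ without constant term such that $|g(x)-g_\eta(x)|\le\eta x$ on this interval. Replacing $g$ by $g_\eta$ changes each side by at most $\eta s\psi(0)$. So (\ref{moments}) implies the proposition.

Let $r\ge2$. For measures $\nu_1,\ldots,\nu_r$ on $[0,1]^2$ whose marginal densities are at most $\bar p$, put
\[
\Lambda_h(\nu_1,\ldots,\nu_r)=h\int\prod_{l=1}^r\psi_h(v_l-u_{l+1})\prod_{l=1}^rd\nu_l(u_l,v_l),\qquad u_{r+1}:=u_1 .
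\]
Expanding the kernel of $B_h$ gives
\begin{equation}\label{expand}
h\tr B_h^r=\sum_{j_1,\ldots,j_r}\Lambda_h(P_{j_1j_2},P_{j_2j_3},\ldots,P_{j_rj_1}).
\end{equation}

\emph{Step 1: only curves contribute.}
Let $\vartheta\in L_2(\R)$ have transform $\phi(h\,\cdot)^{1/2}$, and let $\vartheta_u=\vartheta(\cdot-u)$. Then $\langle\vartheta_u,\vartheta_v\rangle=\psi_h(u-v)$. The trace class operators $Q_\nu=\int\vartheta_u\otimes\vartheta_v\,d\nu(u,v)$ on $L_2(\R)$ therefore satisfy
\[
\Lambda_h(\nu_1,\ldots,\nu_r)=h\tr(Q_{\nu_1}\cdots Q_{\nu_r}).
\]
Their operator, trace and Hilbert--Schmidt norms obey
\[
\|Q_\nu\|\le\bar p\|\phi\|_\infty,\qquad
\|Q_\nu\|_{\rm tr}\le h^{-1}\psi(0)\nu(\R^2),\qquad
\|Q_\nu\|_{\rm HS}^2=I_h(\nu).
\]
The first bound follows from $\langle f,Q_\nu f'\rangle=\int(\vartheta*f)(u)(\vartheta*f')(v)\,d\nu$ and the Cauchy--Schwarz inequality. Using Lemma \ref{LemEnergy} and $\cC_\nu(h)\le2\bar ph\,\nu(\R^2)$, we get for each $l$
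\begin{equation}\label{twobounds}
|\Lambda_h(\nu_1,\ldots,\nu_r)|\le C\min\Bigl\{\nu_l(\R^2),\ \bigl(\cC_{\nu_l}(h)/h\bigr)^{1/2}\Bigr\}.
\end{equation}
For the second bound, two factors are estimated in Hilbert--Schmidt norm.

Split each $P_{ij}$ in (\ref{expand}) into $P^{\rm d}_{ij}$, a finite sum of measures $\nu_\gamma$, and a remainder of mass at most $\eta$. By (\ref{twobounds}) and Assumption \ref{A2}, the terms containing some $P_{ij}^{\rm d}$ tend to zero. The terms containing a remainder are $O(\eta)$ uniformly in $h$. So it suffices to compute the limit of $\Lambda_h(\nu_{\gamma_1},\ldots,\nu_{\gamma_r})$ and to sum over all $j_l$ and all $\gamma_l\in\Gamma_{j_lj_{l+1}}$, where $j_{r+1}=j_1$.

\emph{Step 2: only closed walks contribute.}
Substitute $u_1=t$ and $u_{l+1}=\gamma_l(u_l)+hz_l$ for $l<r$. Then
\[
\Lambda_h(\nu_{\gamma_1},\ldots,\nu_{\gamma_r})=\int_{\R^{r-1}}\prod_{l<r}\psi(z_l)\int_0^1\psi\Bigl(\frac{\gamma_r(u_r)-t}{h}\Bigr)\prod_{l=1}^rw_{\gamma_l}(u_l)\,dt\,dz ,
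\]
where the weights are extended by zero. Put $t_1=t$ and $t_{l+1}=\gamma_l(t_l)$, and fix $z$. As $h\to0$, the diffeomorphism $t\mapsto u_l$ tends to $t\mapsto t_l$ in $C^1[0,1]$, so its derivative stays bounded away from zero. Approximating $w_{\gamma_l}$ in $L_1$ by continuous functions shows that $w_{\gamma_l}(u_l)\to w_{\gamma_l}(t_l)$ in $L_1(dt)$. Furthermore,
\[
\gamma_r(u_r)=t_{r+1}+h\sum_{l<r}d_lz_l+o(h),\qquad d_l=(\gamma_r\circ\ldots\circ\gamma_{l+1})'(t_{l+1}).
\]
So the factor $\psi((\gamma_r(u_r)-t)/h)$ tends to $\psi(\sum_ld_lz_l)$ if $t_{r+1}=t$, and to $0$ otherwise. The inner integrand is essentially bounded, so we may pass to the limit in both integrals. Fourier inversion gives
\[
\int_{\R^{r-1}}\psi\Bigl(\sum_{l<r}d_lz_l\Bigr)\prod_{l<r}\psi(z_l)\,dz=\frac1{2\pi}\int_\R\phi(\xi)\prod_{l<r}\phi(d_l\xi)\,d\xi .
\]
If $t_{r+1}=t$ and all $w_{\gamma_l}(t_l)$ are positive, then $t_1,\ldots,t_{r+1}$ is a closed walk. By Lemma \ref{LemGraph} its stretching factor is $1$ for almost every $t$. Hence $|d_l|=1/\delta_t(t_{l+1})$ and $\prod_lw_{\gamma_l}(t_l)=\prod_lM(t_l,t_{l+1})$. The limit of $\Lambda_h$ is thus the integral, over the set of such $t$, of
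\[
\frac1{2\pi}\int_\R\prod_{l=1}^r\phi\bigl(\xi/\delta_t(t_l)\bigr)M(t_l,t_{l+1})\,d\xi .
\]
These terms are nonnegative. Since the pieces are disjoint, each closed walk of length $r$ arises from exactly one choice of the $j_l$ and $\gamma_l$. Summing gives (\ref{moments}).
\end{proof}

\subsection{Proof of Theorem \ref{ThmWeyl}}

\begin{proof}
We apply Proposition \ref{PropTrace} with $\phi(\xi)=(\epsilon+\xi^{2m})^{-1}$ and then let $\epsilon\to0$.

\emph{Step 1: the operator.}
Let $\lambda=h^{2m}<\epsilon$. The Fourier transform of the difference between $k^{(m)}/\lambda$ and $\psi_h$ satisfies
\[
0\le\frac1{\lambda+\lambda\omega^{2m}}-\frac1{\epsilon+\lambda\omega^{2m}}\le\frac{\epsilon}{\lambda^2(1+\omega^{4m})}.
\]
Hence $B_h\le L_k/\lambda\le B_h+\epsilon\lambda^{-2}\sum_j\widetilde T_j$, where $\widetilde T_j$ has kernel $k^{(2m)}(x_j,x_j')$. The $\ell$-th singular value of the embedding $W^{2m}[0,1]\to L_2[0,1]$ is $O(\ell^{-2m})$, and $p_j\le\bar p$. So the $\ell$-th eigenvalue of $\widetilde T_j$ is at most $C\ell^{-4m}$, and $\tr g(y\widetilde T_j)\le Cy^{1/(4m)}$ for all $y>0$. Monotonicity and subadditivity of $\tr g$ give
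\begin{equation}\label{perturb}
0\le h\,\cN(h^{2m})-h\tr g(B_h)\le C\epsilon^{1/(4m)},
\end{equation}
with $C$ independent of $h$ and $\epsilon$.

\emph{Step 2: the limit.}
Let $e$ be the unit vector at $t$. For any bounded positive operator $B$ on $\ell_2([t])$,
\begin{equation}\label{variational}
g(B)(t,t)=\inf_y\bigl\{\|y-e\|^2+\langle By,y\rangle\bigr\}.
\end{equation}
Indeed, the minimum is attained at $y=(I+B)^{-1}e$. By density, the infimum may be restricted to finitely supported $y$. Substituting $y_u=(\Phi_t/\Phi_u)^{1/2}z_u$ gives
\[
g(B_{t,\xi})(t,t)=\Phi_t\inf_z\Bigl\{\sum_u\bigl(\epsilon+\xi^{2m}\delta_t(u)^{-2m}\bigr)(z_u-e_u)^2+\langle Mz,z\rangle\Bigr\},
\]
again over finitely supported $z$. The expression in braces decreases as $\epsilon\downarrow0$, so this limit commutes with the infimum. For $\xi\ne0$ we undo the substitution at $\epsilon=0$ and apply (\ref{variational}) on each finite set $F\ni t$. The result is
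\[
\lim_{\epsilon\to0}g(B_{t,\xi})(t,t)=\inf_Fg(\xi^{-2m}A_{t,F})(t,t).
\]
By (\ref{variational}), the terms on the right decrease as $F$ grows. Taking $y=0$ and $y=e$ shows that all these quantities are bounded by the integrable function $\min\{1,\bar p\,\xi^{-2m}\}$. Also, for $x\ge0$,
\[
\frac1{2\pi}\int_\R g(\xi^{-2m}x)\,d\xi=c_mx^\alpha .
\]
So $A_{t,F}^\alpha(t,t)$ decreases as $F$ grows. Dominated convergence, in $\epsilon$ and along an increasing sequence of sets $F$ exhausting $[t]$, yields
\[
\lim_{\epsilon\to0}\frac1{2\pi}\int_\R g(B_{t,\xi})(t,t)\,d\xi=c_m\,a(t).
\]
In particular $a$ is measurable. Integrating over $V$ and using Proposition \ref{PropTrace} and (\ref{perturb}), we conclude that $\lambda^\alpha\cN(\lambda)\to c_m\cW$.

\emph{Step 3: the bounds.}
The upper bound in (\ref{range}) follows from $\Delta\ge0$. For positive weights $\theta_j$ with sum one, concavity of $\tr g(\cdot)$ gives $\cN(\lambda)\ge\sum_j\theta_j\cN_j(\theta_j\lambda)$. Hence $\cW\ge\sum_j\theta_j^{1-\alpha}\cW_j$. Taking $\theta_j$ proportional to $\cW_j^{2m}$ gives the lower bound.

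If no $P_{ij}$ with $i\ne j$ charges a curve, then $[t]=\{t\}$ almost everywhere and $\cW=\sum_j\cW_j$. Otherwise, some curve of positive mass meets only $O(1/h)$ grid squares of side $h$ in $[0,1]^2$. Then (\ref{grid}) and the Cauchy--Schwarz inequality give $\cC(h)\ge ch$. By Theorem \ref{ThmCriterion}(b), $\cW<\sum_j\cW_j$.

\emph{Step 4: the eigenvalues.}
Let $U(x)=\#\{\ell:1/\mu_\ell\le x\}$. Then
\[
\int_0^\infty\frac{dU(x)}{x+y}=\frac{\cN(1/y)}{y}\sim c_m\cW y^{\alpha-1}\qquad(y\to\infty).
\]
For nondecreasing $U$ and $0<\alpha<1$, the Tauberian theorem \cite[Thm.~1.7.4]{BGT} states that this transform is asymptotic to $Cy^{\alpha-1}$ if and only if $U(x)\sim C\frac{\sin\pi\alpha}{\pi\alpha}x^\alpha$. Thus $U(x)\sim\cW x^\alpha/\pi$, which is (\ref{weyl}).
\end{proof}

\subsection{Proofs of the assertions in the examples}\label{SecExamples}

In Examples \ref{ExSeason} to \ref{ExMixture}, Theorem \ref{ThmWeyl} applies by Proposition \ref{PropGeometry}.

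\begin{proof}[Proof of Example \ref{ExSeason}]
For almost every $v\in V_2$, the set $[v]$ consists of $v$ and the $q$ points $u_l=(v+l)/q\in V_1$, $0\le l<q$. We have $w(u_l,v)=1$ and $w(v,u_l)=\delta_v(u_l)=1/q$. So the nonzero entries of $A_v$ are
\[
A_v(v,v)=1,\qquad A_v(u_l,u_l)=q^{-2m},\qquad A_v(u_l,v)=A_v(v,u_l)=q^{-m-1/2}.
\]
Its eigenvalues are $0$, $1+q^{-2m}$, and $q^{-2m}$ with multiplicity $q-1$. Since $A_{u_l}=q^{2m}A_v$, we have $a(u_l)\,du_l=A_v^\alpha(u_l,u_l)\,dv$. Hence $\cW=\tr A_v^\alpha$, which is the stated value.
\end{proof}

\begin{proof}[Proof of Example \ref{ExDelay}]
Here $\delta_t\equiv1$, and $A_t$ is the identity plus one half of the adjacency matrix of a graph. This graph is a cycle of length $2q$ if $\theta$ has denominator $q$, and a two-sided infinite path if $\theta$ is irrational. As $V$ has measure $2$, we obtain in the two cases
\[
\cW=\frac1q\sum_{l=0}^{2q-1}\sqrt{1+\cos\frac{\pi l}q}=\frac{\sqrt2}q\cot\frac\pi{4q},\qquad
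\cW=\frac1\pi\int_0^{2\pi}\sqrt{1+\cos y}\,dy=\frac{4\sqrt2}\pi .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Example \ref{ExMixture}]
The case $\theta=0$ is clear. For $\theta>0$, the set $[t]$ consists of the $s$ copies of $t$, and $\delta_t\equiv1$. Hence $A_t=(1-\theta)I+\theta\mathbf 1\mathbf 1^{\top}$ and $\cW=\tr A_t^\alpha$.
\end{proof}

\begin{proof}[Proof of Example \ref{ExDigits}]
The digits of $X_2$ are independent fair bits, so $X_2$ is uniform. The first $2^r$ digits of $X_1$ determine those of $X_2$. Hence $\cC(h)\ge h$ for $h=2^{-2^r}$, and by Theorem \ref{ThmCriterion}(b), $\lambda^\alpha\cN(\lambda)$ does not tend to $2c_m$.

Now let $h=2^{-N}$ with $N=3\cdot2^{r-1}$, $r\ge1$. The first $N$ digits of $X_1$ and of $X_2$ together determine the first $4N/3$ digits of $X_1$. So each grid square has mass at most $h^{4/3}$, and $\cC(h)\le9h^{4/3}$ by (\ref{grid}). Theorems \ref{ThmDeficit} and \ref{ThmCriterion}(a) give $\Delta(h^{2m})=O(h^{-2/3})$ along this sequence. Hence $\lambda^\alpha\cN(\lambda)\to2c_m$ along it. So $\lambda^\alpha\cN(\lambda)$ has no limit, which rules out (\ref{weyl}).
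\end{proof}

\subsection{Sample error estimates and proof of Theorem \ref{ThmRisk}}

Let $\|\cdot\|_2$ be the norm of $L_2(P_\cX)$ and let $k_x=k(x,\cdot)$. The operator $T=\E(k_X\otimes k_X)$ on $H$ satisfies $\langle Tf,f\rangle_H=\|f\|_2^2$, and its positive eigenvalues are the $\mu_\ell$. With $\lambda$ as in Theorem \ref{ThmRisk}, put
\[
\kappa=\frac{2\lambda}\rho,\qquad|f|_\kappa^2=\|f\|_2^2+\kappa\|f\|_H^2,\qquad
\mathcal V(\kappa)=\sum_\ell\Bigl(\frac{\mu_\ell}{\mu_\ell+\kappa}\Bigr)^2 .
\]
By $\Delta\ge0$ and (\ref{univariate}), we have $\mathcal V(\kappa)\le\cN(\kappa)=O(n\kappa)$. Also $n\kappa\to\infty$.

\begin{lemma}\label{LemRisk}
Under Assumptions \ref{A1} and \ref{A3},
\[
\mathcal R_{L^*,P}(f_{L,\mathbb D_n,\lambda})-\mathcal R_{L^*,P}(f^*)=\frac{\tau(1-\tau)}{2\rho n}\,\mathcal V(\kappa)+o_P(\kappa).
\]
\end{lemma}

\begin{proof}
Let $\varepsilon_i=y_i-f^*(x_i)$ and $\eta_i=\tau-1\{\varepsilon_i\le0\}$. Given $x_i$, the variable $\eta_i$ has mean $0$ and variance $\tau(1-\tau)$. Knight's identity reads
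\[
L(y_i,f^*(x_i)+z)-L(y_i,f^*(x_i))=-\eta_iz+b(\varepsilon_i,z),
\]
where $b(\varepsilon,z)=\int_0^z(1\{\varepsilon\le y\}-1\{\varepsilon\le0\})\,dy$. Put $Z=\frac1n\sum_i\eta_ik_{x_i}$ and
\[
\tilde f=(T+\kappa)^{-1}(Z/\rho-\kappa f^*),\qquad
r_n(f)=\frac1n\sum_{i=1}^nb(\varepsilon_i,f(x_i))-\frac\rho2\|f\|_2^2 .
\]
Completing the square shows that $\hat f=f_{L,\mathbb D_n,\lambda}-f^*$ minimizes the convex function
\[
\Psi(f)=\frac\rho2|f-\tilde f|_\kappa^2+r_n(f).
\]
Moreover, $\E|\tilde f|_\kappa^2\le\rho^{-2}\cN(\kappa)/n+\kappa\|f^*\|_H^2=O(\kappa)$.

\emph{Step 1: the remainder.}
Fix $R>1$ and let $\mathcal B_n=\{f\in H:|f|_\kappa\le R\sqrt\kappa\}$. Let $\zeta_n$ be the supremum of $|f(x)|$ over $f\in\mathcal B_n$ and $x$ in the support of $P_\cX$. Any sequence $f_n\in\mathcal B_n$ is bounded in $H$, hence relatively compact in $C(\cX)$, and $\|f_n\|_2\to0$. Its limit points therefore vanish on the support. Thus $\zeta_n\to0$.

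By Assumption \ref{A3}, $\E(b(\varepsilon,z)\mid X=x)=\frac\rho2z^2+o(z^2)$ uniformly in $x$. Hence
\begin{equation}\label{meanpart}
\sup_{f\in\mathcal B_n}\Bigl|\E b(\varepsilon,f(X))-\frac\rho2\|f\|_2^2\Bigr|=o(\kappa).
\end{equation}
Let $\chi_i=1\{|\varepsilon_i|\le\zeta_n\}$, so that $\E(\chi_i\mid x_i)\le C\zeta_n$ for large $n$. For $f\in\mathcal B_n$ we have $b(\varepsilon_i,f(x_i))=b(\varepsilon_i,\chi_if(x_i))$. The function $b(\varepsilon_i,\cdot)$ is $1$-Lipschitz and vanishes at $0$. With independent random signs $\sigma_i$, symmetrization and contraction \cite[Thm.~4.12]{LT} give
\begin{align*}
\E\sup_{f\in\mathcal B_n}\Bigl|\frac1n\sum_ib(\varepsilon_i,f(x_i))-\E b(\varepsilon,f(X))\Bigr|
&\le4R\sqrt\kappa\;\E\Bigl\|\frac1n\sum_i\sigma_i\chi_i(T+\kappa)^{-1/2}k_{x_i}\Bigr\|_H\\
&\le CR\sqrt{\kappa\,\zeta_n\,\cN(\kappa)/n}=o(\kappa).
\end{align*}
Together with (\ref{meanpart}), this shows $\sup_{\mathcal B_n}|r_n|=o_P(\kappa)$.

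\emph{Step 2: linearization.}
Let $0<\theta<1$. Suppose that $|\tilde f|_\kappa\le(R-1)\sqrt\kappa$ and $\sup_{\mathcal B_n}|r_n|<\rho\theta^2\kappa/4$. Then $\Psi(f)>\Psi(\tilde f)$ whenever $|f-\tilde f|_\kappa=\theta\sqrt\kappa$. By convexity, $|\hat f-\tilde f|_\kappa<\theta\sqrt\kappa$. The supposed event has probability arbitrarily close to one if first $R$ and then $n$ are large. Hence $|\hat f-\tilde f|_\kappa^2=o_P(\kappa)$.

For fixed $f$, the excess risk of $f^*+f$ is $\E b(\varepsilon,f(X))$. By (\ref{meanpart}), the excess risk of the SVM is therefore $\frac\rho2\|\tilde f\|_2^2+o_P(\kappa)$.

\emph{Step 3: bias and variance.}
Let $f_\ell^*$ be the coefficients of $f^*$ along orthonormal eigenvectors of $T$. By dominated convergence,
\[
\|\kappa(T+\kappa)^{-1}f^*\|_2^2=\kappa\sum_\ell\frac{\kappa\mu_\ell}{(\mu_\ell+\kappa)^2}(f_\ell^*)^2=o(\kappa).
\]
Next, $\|(T+\kappa)^{-1}Z\|_2^2=\|\frac1n\sum_iU_i\|_H^2$ with $U_i=\eta_iT^{1/2}(T+\kappa)^{-1}k_{x_i}$. The $U_i$ are independent and centred, with covariance $\Sigma=\tau(1-\tau)T^2(T+\kappa)^{-2}\le I$, and $\|U_i\|_H^2\le\|k\|_\infty/\kappa$. So this squared norm has mean $\tau(1-\tau)\mathcal V(\kappa)/n$ and variance at most
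\[
n^{-3}\E\|U_1\|_H^4+2n^{-2}\tr\Sigma^2=O(n^{-2}+\kappa/n)=o(\kappa^2).
\]
Hence $\|\tilde f\|_2^2=\tau(1-\tau)\mathcal V(\kappa)/(\rho^2n)+o_P(\kappa)$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmRisk}]
Under Assumption \ref{A2}, Theorem \ref{ThmWeyl} gives
\[
\kappa^\alpha\mathcal V(\kappa)\to\frac\cW\pi\int_0^\infty\frac{d\xi}{(1+\xi^{2m})^2}=(1-\alpha)c_m\cW .
\]
Inserting this and $\kappa=(2\beta/\rho)n^{-2m/(2m+1)}$ into Lemma \ref{LemRisk} proves (a).

If (\ref{ties}) holds, then so does Assumption \ref{A2}, and $\cW=\sum_j\cW_j$ by Theorem \ref{ThmCriterion}(b). So (a) gives one direction of (b).

Conversely, suppose that $\mathcal E_n\to C_*\sum_j\cW_j$ in probability. By Lemma \ref{LemRisk},
\[
\kappa^\alpha\mathcal V(\kappa)\to(1-\alpha)c_m\sum_j\cW_j
\]
along the sequence $\kappa=\kappa_n$. Since $\mathcal V$ is monotone and $\kappa_{n+1}/\kappa_n\to1$, the same holds as $\kappa\to0$ through all real values. Termwise integration gives $\kappa\cN(\kappa)=\int_0^\kappa\mathcal V(t)\,dt$. Hence $\cN(\kappa)\sim c_m\kappa^{-\alpha}\sum_j\cW_j$, and (\ref{ties}) follows from (\ref{univariate}) and Theorem \ref{ThmCriterion}(b).
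\end{proof}

\end{document}
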